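# NONCONVERGENCE AND APPROXIMATELY PRESCRIBED DYNAMICS OF THE SQUARED SMOOTHING NEWTON METHOD FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared smoothing Newton method of Sun, Sun and Qi converges quadratically on a semidefinite program as soon as one accumulation point is strictly complementary and nondegenerate. We show that without nondegeneracy the iterates need not converge at all, and that their motion can be prescribed to any accuracy. Given the parameters of the method, a continuous map $F$ of a cube into itself and a tolerance, we construct a primal and dual strictly feasible program with rational data and an open set of starting points with the following properties. The method always takes unit steps, the residual decreases only linearly, and neither the primal nor the dual iterates converge. In every iteration a fixed affine image of the primal iterate is updated by $F$, up to the tolerance. Nevertheless, every accumulation point is a strictly complementary solution at which a local Lipschitz error bound holds. Chaotic sequences of iterates are obtained as a special case.

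**Key words.** Semidefinite programming, smoothing Newton method, degeneracy, strict complementarity, nonconvergence.

**AMS subject classifications.** 65K05, 90C22, 90C33.

## 1. Introduction.

### 1.1. Motivation.

Consider the semidefinite program (SDP) of minimizing $C\bullet X$ subject to $A_i\bullet X=b_i$, $i=1,\dots,m$, and $X\succeq0$, where the $A_i$ are linearly independent. Let $\Phi(\varepsilon,W):=(\varepsilon^2I+W^2)^{1/2}$, and for $Z=(\varepsilon,X,y,S)$ put

$$
G(Z):=\begin{bmatrix}(A_i\bullet X-b_i)_{i=1}^m\\ \sum_i y_iA_i+S-C\\ [X+S-\Phi(\varepsilon,X-S)]/2\end{bmatrix},\qquad E(Z):=\begin{bmatrix}\varepsilon\\ G(Z)\end{bmatrix}. \tag{1.1}
$$

The equation $E(Z)=0$ expresses the optimality conditions of the SDP. Sun, Sun and Qi [11] solve it by the smoothing Newton scheme of Qi, Sun and Zhou [10]. They prove that every accumulation point is a solution [11, Theorem 5.2]. They also prove that the whole sequence converges quadratically if one accumulation point is nondegenerate and strictly complementary, the latter meaning $X+S\succ0$ [11, Theorem 5.4]. They close by proposing that the nonsingularity assumption behind such results be relaxed.

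Strict complementarity turned out to be dispensable. Chan and Sun [2] obtained quadratic convergence under primal and dual constraint nondegeneracy alone, and Liang, Sun and Toh [7] proved fast local convergence of a Huber-type variant under the same conditions.

Nondegeneracy has been weakened for other algorithms. Feng, Ding and Li [4] add a correction step to the semismooth Newton method. Deng, Hu, Deng and Wen [3] combine correction with regularization and obtain superlinear convergence under a local error bound. For an interior-point method, Luo, Sturm and Zhang [8] obtain superlinear convergence from strict feasibility and strict complementarity.

One may therefore hope that the method of [11] retains superlinear convergence, or at least convergence of its iterates, when strict feasibility, strict complementarity and an error bound all hold. In this paper we show that it retains neither.

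In fact, the iterates can move almost arbitrarily along the optimal set. For any parameters of the method, any continuous $F:\mathbb R^d\to[-1,1]^d$ and any $\omega>0$, we construct such an SDP and an affine map $\pi$ for which

$$
\|\pi(X^{k+1})-F(\pi(X^k))\|_\infty<\omega,\qquad k=0,1,2,\dots,
$$

from an open set of starting points (Theorem 5.1). The SDP depends on $F$, $\omega$ and the parameters. The smoothing is not the cause: the same construction applies to the nonsmooth Newton method of Qi and Sun [9].

The closest earlier work known to us is that of Izmailov and Solodov [6]. Their examples of Newton-type methods on nonlinear programs with nonunique multipliers include nonconvergent dual sequences. Here the problem is a strictly feasible linear SDP, both sequences fail to converge, and the dynamics can be chosen in advance.

We use two ideas from elsewhere. Newton's method near a singular root is studied through a rescaled limiting iteration, as in Griewank and Osborne [5]. A trajectory is chosen first and convex functions are then interpolated along it, as in the counterexamples of Bolte and Pauwels [1].

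The mechanism is as follows. Near the optimal set of a suitably scaled SDP, a Newton step shrinks the distance to that set by a constant factor, but moves a distance of order one along it. This tangential motion is close to Newton's iteration *with the sign reversed* for an auxiliary saddle function. We show that the reversed iteration can have an attracting cycle, and we use the cycle as a clock to drive an arbitrary map.

### 1.2. Notation and organization of the paper.

For matrices of equal size, $A\bullet B:=\mathrm{Trace}(A^TB)$, and $\|\cdot\|$ is the associated norm. We write $L_A(B):=AB+BA$. First and second derivatives are denoted by $J$ and $J^2$, and the subscript $+$ marks the value of a variable after one step. Let $\mathcal Q:=[-1,1]^d$. Indices ranging over $\{0,1,2\}$ are taken modulo 3.

We use two facts from [11].

- If $\varepsilon\neq0$, then $JE(Z)$ is nonsingular [11, Proposition 5.1].
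- If $\varepsilon^2I+W^2\succ0$, then $\Phi$ is continuously differentiable at $(\varepsilon,W)$, and by [11, Lemma 2.3]

$$
J\Phi(\varepsilon,W)(\varepsilon',W')=L_{\Phi(\varepsilon,W)}^{-1}\big(L_W(W')+2\varepsilon\varepsilon'I\big). \tag{1.2}
$$

The clock is built in §2, and the map $F$ is attached to it in §3. In §4 we define the SDP and analyze one Newton step. The main theorem and its consequences are proved in §5. Remarks on its scope are given in §6.

## 2. An attracting cycle of the reversed Newton map.

An *atom* is a function $q=a+u^2/v$, where $a,u,v$ are affine functions. A function of $z=(x,\lambda)$ is *admissible* on a set $\mathcal K$ if it is given in the form

$$
f(x,\lambda)=\sum_{j=1}^N h_j(\lambda)\,q_j(x),\qquad q_j=a_j+u_j^2/v_j, \tag{2.1}
$$

where the $h_j$ are affine and all $h_j$ and $v_j$ are positive on $\mathcal K$. Its *reversed Newton map* is

$$
R_f(z):=z+\Delta z,\qquad \nabla^2f(z)\,\Delta z=\nabla f(z).
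$$

This map does not depend on the choice of affine coordinates.

**DEFINITION 2.1.** *A trap consists of nonempty compact sets $\mathcal K_0,\mathcal K_1,\mathcal K_2$ and a function $f$, admissible on their union $\mathcal K$, such that*

(i) *the projections of the $\mathcal K_i$ on the $x$-space are pairwise disjoint, and so are their projections on the $\lambda$-space;*

(ii) *for $z\in\mathcal K_i$, the Hessian $\nabla^2f(z)$ is nonsingular, $R_f(z)\in\operatorname{int}\mathcal K_{i+1}$ and $Jf(z)(\Delta z)<0$.*

Let $\mathcal E:=\{\kappa\in\mathbb R^3:\kappa_0+\kappa_1+\kappa_2=1\}$. Let $e_0,e_1,e_2$ be the unit vectors, and let $T$ be the cyclic shift $Te_i=e_{i+1}$. Put

$$
p_i:=e_{i+1}-e_i,\qquad p_i':=e_{i-1}-e_i,\qquad s=(s_0,s_1,s_2):=(-2,-5,-3),\qquad s_j':=s_{j-1}-300.
$$

The vectors $(1,1,1)$, $s$ and $s'$ are linearly independent.

**LEMMA 2.2.** *There are finitely many atoms on $\mathcal E$, with denominators positive at $e_0,e_1,e_2$, and functions $f_j=f_0\circ T^{-j}$, $j=0,1,2$, with the following properties. Each $f_j$ is a combination of all these atoms with positive coefficients, and at $e_0$*

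$$
f_j=s_j,\quad Jf_j(p_0)=s_j,\quad Jf_j(p_0')=s_j',\quad J^2f_j(p_0,p_0)=1,\quad J^2f_j(p_0,p_0')=2s_j'-s_1'. \tag{2.2}
$$

*Proof.* For a function $g$ that is smooth near the points $e_i$, define

$$
\begin{aligned}
\alpha_i&:=g(e_{i+1})-g(e_i)-Jg(e_i)(p_i), & \beta_i&:=J^2g(e_i)(p_i,p_i),\\
\alpha_i'&:=g(e_{i-1})-g(e_i)-Jg(e_i)(p_i'), & \beta_i'&:=J^2g(e_i)(p_i,p_i').
\end{aligned}
$$

Together with the three values $g(e_i)$, these numbers form a vector $[g]\in\mathbb R^{15}$. Conditions (2.2) amount to $[f_0]=g^*$ for one particular vector $g^*$, which has

$$
(\alpha_0,\alpha_1,\alpha_2)=(1,1,8),\qquad(\alpha_0',\alpha_1',\alpha_2')=(300,306,304),\qquad \beta_0=\beta_1=\beta_2=1.
$$

Let $\mathcal C$ be the convex cone generated by the vectors $[q]$ of atoms whose denominators are positive at the $e_i$. We exhibit elements of its closure $\overline{\mathcal C}$.

Affine functions give all vectors whose only nonzero entries are the values $g(e_i)$. Next, consider

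$$
\frac{(a\kappa_{i+1}+a'\kappa_{i-1})^2}{\kappa_i+M\kappa_{i+1}+M\kappa_{i-1}},\qquad a,a'\in\mathbb R.
$$

As $M\to\infty$, all entries tend to zero except $\beta_i=2a^2$ and $\beta_i'=2aa'$. Taking $a'=0$ shows that $\overline{\mathcal C}$ contains the positive $\beta_i$-axis. Taking $a'=\pm1/a$ and $a\to0$ shows that it contains the whole $\beta_i'$-axis.

Finally, for $a,M>0$ the atom $\kappa_i^2/(\kappa_i+a\kappa_{i+1}+M\kappa_{i-1})$ has the nonzero entries

$$
g(e_i)=\alpha_{i-1}=\alpha_{i+1}'=1,\quad \alpha_i=a,\quad \alpha_i'=M,\quad \beta_{i-1}=2/M,\quad \beta_i=2a^2,\quad \beta_i'=2aM.
$$

Let $a\downarrow0$. Dividing by $M$ and letting $M\to\infty$ gives the positive $\alpha_i'$-axis. Taking $M=32$ instead gives a vector whose nonzero entries are $g(e_i)=\alpha_{i-1}=\alpha'_{i+1}=1$, $\alpha_i'=32$ and $\beta_{i-1}=1/16$.

Consequently, $\overline{\mathcal C}$ contains every vector with

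$$
0\le\alpha_i\le9,\qquad \alpha_i'\ge297,\qquad \beta_i\ge9/16,\qquad i=0,1,2.
$$

Thus $g^*$ is an interior point of $\overline{\mathcal C}$, and hence of $\mathcal C$. Enclosing $g^*$ in a small simplex in $\mathcal C$, we see that it is interior to the cone generated by finitely many $[q_l]$. Enlarge this family of atoms so that it is invariant under $T$.

For small $\vartheta>0$, the vector $g^*-\vartheta\sum_l[q_l]$ remains in the cone of the family. Hence $g^*=[f_0]$ for a combination $f_0$ in which every coefficient is positive. By invariance, $f_1$ and $f_2$ are such combinations too. $\square$

**PROPOSITION 2.3.** *Let $f^{\rm c}(\kappa,\mu):=\sum_j\mu_jf_j(\kappa)$ on $\mathcal E\times\mathcal E$. There are arbitrarily small compact neighborhoods $\mathcal K_i^{\rm c}$ of the points $(e_i,e_i)$ that form a trap with $f^{\rm c}$. Moreover, $R_{f^{\rm c}}(e_i,e_i)=(e_{i+1},e_{i+1})$.*

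*Proof.* By Lemma 2.2, $f^{\rm c}$ is admissible near the three points. The equations defining $R_{f^{\rm c}}$ are

$$
Jf_j(\kappa)(\Delta\kappa)-f_j(\kappa)\ \text{ is independent of } j, \tag{2.3}
$$

$$
\sum_j\mu_{+,j}\,Jf_j(\kappa)=\sum_j\mu_jN_j,\qquad N_j:=2Jf_j(\kappa)-J^2f_j(\kappa)(\Delta\kappa,\cdot). \tag{2.4}
$$

At $\kappa=e_0$ they have a unique solution, since $(1,1,1)$, $s$ and $s'$ are independent. By (2.2), equation (2.3) gives $\Delta\kappa=p_0$, and then

$$
N_j(p_0)=2s_j-1,\qquad N_j(p_0')=s_1'. \tag{2.5}
$$

In particular $N_0=Jf_1(e_0)$. Hence $(e_0,e_0)$ is mapped to $(e_1,e_1)$, and at this step

$$
Jf^{\rm c}(\Delta z)=s_0+(s_1-s_0)=-5.
$$

The function $f^{\rm c}$ is invariant under $T$ acting on both variables, so $R_{f^{\rm c}}$ commutes with $T$. We claim that the Jacobian of $T^{-1}R_{f^{\rm c}}$ at its fixed point $(e_0,e_0)$ is nilpotent. It is block triangular, because (2.3) does not involve $\mu$. It suffices to examine the two diagonal blocks.

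Let $\dot\kappa=ap_0+a'p_0'$. Differentiating (2.3) shows that $Jf_j(e_0)(\dot\kappa_+)-N_j(\dot\kappa)$ is independent of $j$. By (2.5), $\dot\kappa_+=2ap_0$, and therefore $T^{-1}\dot\kappa_+=-2ap_0'$. The first block thus has square zero.

Now fix $\kappa=e_0$ and let $\sum_j\dot\mu_j=0$. By (2.4) and (2.5),

$$
s^T\dot\mu_+=2s^T\dot\mu,\qquad s'^T\dot\mu_+=0.
$$

The second block therefore vanishes on $\{\dot\mu:s^T\dot\mu=0\}$. Its range lies in this subspace, since $s^TT^{-1}\dot\mu_+=s'^T\dot\mu_+=0$. This proves the claim.

In a suitable norm, $T^{-1}R_{f^{\rm c}}$ is thus a contraction near $(e_0,e_0)$. Take a small closed ball as $\mathcal K_0^{\rm c}$ and put $\mathcal K_i^{\rm c}:=T^i\mathcal K_0^{\rm c}$. $\square$

## 3. Embedding an arbitrary map.

We add three registers $w^0,w^1,w^2\in\mathbb R^d$ to the clock. When the clock is at $e_i$, one step writes an approximation of $F(w^i)$ into $w^{i+1}$ and clears the other two registers. Moving the data from register to register keeps the associated multipliers bounded even when $F$ is expanding.

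**THEOREM 3.1.** *Let $F:\mathbb R^d\to\mathcal Q$ be continuous and $\omega>0$. There are a trap with rational coefficients in (2.1) and an affine map $\pi_0$ such that, with $(x_+,\lambda_+)=R_f(x,\lambda)$,*

$$
\|\pi_0(x_+)-F(\pi_0(x))\|_\infty<\omega\qquad\forall\,(x,\lambda)\in\mathcal K. \tag{3.1}
$$

*Moreover, there is a continuous map $w\mapsto(x(w),\lambda(w))$ from $\mathcal Q$ to $\mathcal K$ with $\pi_0(x(w))=w$.*

*Proof.* We may assume $\omega<1$.

*Construction.* Consider the linear span of the functions $1/v$, where $v$ is affine and positive on $2\mathcal Q$. Its uniform closure contains the derivatives of $1/(1-t\,a^Tw)$ with respect to $t$ at $t=0$. It thus contains all powers of linear forms, and hence all polynomials. We can therefore choose $\widetilde F$, with components in this span, such that $\|\widetilde F-F\|_\infty<\omega/4$ on $2\mathcal Q$. Put $\Gamma:=\widetilde F-2\widetilde F(0)$, so that $\Gamma-2\Gamma(0)=\widetilde F$.

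Define

$$
\chi_l(\kappa):=2\kappa_l-\frac{\kappa_l}{\kappa_l+4\kappa_{l+1}+\kappa_{l-1}/2}.
$$

Direct differentiation gives, with the Kronecker symbol $\delta_{li}$,

$$
\chi_l(e_i)=\delta_{li},\qquad J\chi_l(e_i)(p_i)=2\delta_{li}. \tag{3.2}
$$

Let $x=(\kappa,w^0,w^1,w^2)$ and $\lambda=(\mu,\xi,\zeta)$, where $\xi\in\mathbb R^{2d}$ and $\zeta\in\mathbb R^d$. Put $\pi_0(x):=w^0+w^1+w^2$ and

$$
g(x):=\sum_l\chi_l(\kappa)\,(w^l,w^{l-1}),\qquad \hat g(x):=\sum_l\big[\chi_l(\kappa)\,w^{l+1}-\kappa_{l+1}\Gamma(w^l)\big].
$$

Each component of $g$ and $\hat g$ is a finite sum of terms $uu'/v$, with $u,u',v$ affine, of the following two kinds.

1. The factor $u$ is a multiple of some $\kappa_l$, $u'$ is a register coordinate, and $v$ depends only on $\kappa$.
2. The factor $u$ is $\kappa_{l+1}$, $u'$ is constant, and $v$ depends only on $w^l$.

Only the first kind occurs in $g$. For $M\ge1$, let $\psi$ be the sum of $(M^2u^2+M^{-2}u'^2)/v$ over all terms of all components of $g$. Define $\hat\psi$ in the same way from $\hat g$, with a constant $\hat M\ge1$. For $\vartheta,\hat\vartheta>0$ set

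$$
f:=f^{\rm c}+\vartheta\big[\xi^Tg+\psi+\hat\vartheta\,(\zeta^T\hat g+\hat\psi)\big].
$$

For $0<\gamma\le1$ let

$$
\mathcal B_i:=\{(w^0,w^1,w^2,\xi,\zeta):\ w^i\in2\mathcal Q,\ \|w^{i\pm1}\|_\infty\le\gamma,\ \|\xi\|_\infty\le1,\ \|\zeta\|_\infty\le1\},
$$

and let $\mathcal K_i:=\mathcal K_i^{\rm c}\times\mathcal B_i$. The identity

$$
t\,uu'+M^2u^2+M^{-2}u'^2=\tfrac{2+t}4\,(Mu+u'/M)^2+\tfrac{2-t}4\,(Mu-u'/M)^2
$$

shows that $f$ is admissible on these sets when the $\mathcal K_i^{\rm c}$ are small.

In the system $\nabla^2f\,\Delta z=\nabla f$, divide by $\vartheta$ the rows belonging to the registers and to $\xi,\zeta$. The resulting system is continuous at $\vartheta=0$, where its $(\kappa,\mu)$-rows are those of $f^{\rm c}$. We first solve it for $\vartheta=0$ on $\{(e_i,e_i)\}\times\mathcal B_i$. There $\Delta\kappa=p_i$.

*The registers.* The rows of $\xi$ and $\zeta$ read $Jg(\Delta x)=g$ and $J\hat g(\Delta x)=\hat g$. By (3.2), their unique solution is

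$$
w_+^i=w_+^{i-1}=0,\qquad w_+^{i+1}=\Gamma(w^i)-2\Gamma(w^{i-1})-J\Gamma(w^{i-1})(w^{i-1}).
$$

If $w^{i-1}=0$, then $w_+^{i+1}=\widetilde F(w^i)$. By uniform continuity, we may fix $\gamma$ so small that

$$
\|w_+^{i+1}-F(\pi_0(x))\|_\infty<\omega/2\quad\text{on }\mathcal B_i.
$$

In particular $w_+^{i+1}\in\operatorname{int}2\mathcal Q$. Note that $\Delta x$ does not depend on $M$, $\hat M$ or $\hat\vartheta$.

*The multipliers.* Let $\partial$ be the partial derivative with respect to one register coordinate, and put $\mathcal T(\cdot):=\partial(\cdot)-J(\partial(\cdot))(\Delta x)$. The row of this coordinate is

$$
\xi_+^T\partial g+\hat\vartheta\,\zeta_+^T\partial\hat g=\mathcal T\psi+\hat\vartheta\,\mathcal T\hat\psi+\xi^T(\partial g+\mathcal Tg)+\hat\vartheta\,\zeta^T(\partial\hat g+\mathcal T\hat g). \tag{3.3}
$$

In the estimates that follow, the constants are independent of $M$, $\hat M$ and $\hat\vartheta$.

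By (3.2), the operator $\partial+\mathcal T$ gives zero on the product of any $\chi_l$ with a register coordinate. Thus $\partial g+\mathcal Tg=0$. Also $\mathcal T\psi=O(M^{-2})$, since for a term of the first kind $u^2/v$ does not depend on the registers.

Suppose that the coordinate belongs to $w^{i+1}$. The terms of the second kind that involve it have $u=\kappa_{i+2}$, which vanishes at $e_i$ and is constant in the direction $p_i$. Hence $\partial g=0$, $\partial\hat g$ is the corresponding unit vector, $\partial\hat g+\mathcal T\hat g=0$, and $\mathcal T\hat\psi=O(\hat M^{-2})$. These rows of (3.3) determine $\zeta_+$ and give

$$
\zeta_+=O(M^{-2}/\hat\vartheta)+O(\hat M^{-2}).
$$

For the coordinates of $w^i$ and $w^{i-1}$, the vector $\partial g$ runs through the unit vectors of $\mathbb R^{2d}$. These rows determine $\xi_+$ and give

$$
\xi_+=O(M^{-2})+\hat\vartheta\,O(\hat M^2+\|\zeta_+\|).
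$$

Choose $\hat M$ large, then $\hat\vartheta$ small, and then $M$ large. We obtain $\|\xi_+\|_\infty\le1/2$ and $\|\zeta_+\|_\infty\le1/2$.

*Conclusion.* At $\vartheta=0$ and $(\kappa,\mu)=(e_i,e_i)$, the divided system is nonsingular, sends $\mathcal B_i$ into $\operatorname{int}\mathcal B_{i+1}$, and satisfies (3.1). By compactness, this remains true for $(\kappa,\mu)\in\mathcal K_i^{\rm c}$ if the neighborhoods of Proposition 2.3 are small enough. Fix them.

For small $\vartheta>0$, continuity now gives Definition 2.1 and (3.1). These properties survive a small change of the coefficients in (2.1), which may therefore be taken rational. For the last assertion, take $\kappa=\mu=e_0$, $w^0=w$, and all other variables zero. $\square$

## 4. The semidefinite program and its Newton step.

We first recall Algorithm 4.1 of [11]. Its parameters are $\bar\varepsilon>0$, $\eta\in(0,1)$, $\delta\in(0,1)$ and $\sigma\in(0,1/2)$, subject to $c:=\eta\bar\varepsilon<1$. Its merit function is $\phi:=\|E\|^2$.

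**ALGORITHM 4.1.** Start from $\varepsilon^0=\bar\varepsilon$ and any $(X^0,y^0,S^0)$. While $E(Z^k)\ne0$, repeat the following steps.

*Step 1.* Solve $E(Z^k)+JE(Z^k)(\Delta Z^k)=\big(c\min\{1,\phi(Z^k)\},\,0\big)$.

*Step 2.* Set $Z^{k+1}:=Z^k+\delta^l\Delta Z^k$, where $l\ge0$ is the least integer for which this point satisfies $\phi(Z^{k+1})\le[1-2\sigma(1-c)\delta^l]\,\phi(Z^k)$.

We call $Z_+:=Z+\Delta Z$ the *Newton point*. It satisfies the two linear equations in (1.1). Pairs $(X,S)$ that satisfy these equations for some $y$ will be called *affinely feasible*; the vector $y$ is then determined by $S$.

Put $W:=X-S$ and

$$
\widehat X:=[\Phi(\varepsilon,W)+W]/2,\qquad \widehat S:=[\Phi(\varepsilon,W)-W]/2.
$$

Since $\Phi$ is positively homogeneous, the last Newton equation is $X_++S_+=J\Phi(\varepsilon,W)(\varepsilon_+,X_+-S_+)$. By (1.2), it is equivalent to

$$
L_{\widehat S}(X_+)+L_{\widehat X}(S_+)=\varepsilon\varepsilon_+I. \tag{4.1}
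$$

Now fix a trap from Theorem 3.1, with rational affine coordinates for $x$ and $\lambda$. By adding the zero atom with a suitable positive affine weight, we may assume that $\sum_jh_j$ is a constant $\bar h>0$. For a large rational $K$, define

$$
P_j(x):=\begin{bmatrix}K-a_j&u_j\\u_j&v_j\end{bmatrix},\qquad P(x):=\operatorname{diag}\Big(P_1,\dots,P_N,\ K+\sum_j(a_j-v_j)\Big),
$$

and $H(\lambda):=\operatorname{diag}(h_1,\dots,h_N)$. Both $P$ and $H$ have constant trace and are positive definite on $\mathcal K$. Their linear parts are injective, since otherwise $f$ would be constant in some direction and $\nabla^2f$ would be singular. Let $\mathcal P$ and $\mathcal H$ be the ranges of these linear parts.

Let $U$ be the $(2N+1)\times N$ matrix whose $j$-th column is $K$ times the $(2j-1)$-th unit vector, and let $Y:=P^{-1}U$. The $j$-th column of $Y$ has the entries

$$
\frac{K}{K-q_j}\,(1,\,-u_j/v_j) \tag{4.2}
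$$

in rows $2j-1$ and $2j$, and zeros elsewhere. Hence

$$
f_K:=U\bullet(YH)=\sum_j\frac{K^2h_j}{K-q_j}=K\bar h+f+O(1/K), \tag{4.3}
$$

where the remainder and its first two derivatives are $O(1/K)$ uniformly on $\mathcal K$.

For rational $\nu>0$, we consider the SDP whose affinely feasible pairs are

$$
X=\begin{bmatrix}P(x)&tU\\tU^T&\Xi\end{bmatrix},\qquad S=\begin{bmatrix}\Sigma&V\\V^T&\nu H(\lambda)\end{bmatrix},\qquad \Xi\perp\mathcal H,\quad\Sigma\perp\mathcal P,\quad V\perp U. \tag{4.4}
$$

Here $x,\lambda,t$ are free and $\Xi,\Sigma$ are symmetric. The direction spaces of these two affine spaces are orthogonal complements. We may therefore take for $\{A_i\}$ a rational basis of the second direction space, and put

$$
b_i:=A_i\bullet\operatorname{diag}(P(0),0),\qquad C:=\operatorname{diag}(0,\nu H(0)).
$$

Because the traces of $P$ and $H$ are constant, $\operatorname{diag}(P,I)$ and $\operatorname{diag}(I,\nu H)$ are strictly feasible for $z\in\mathcal K$. The pairs $(\operatorname{diag}(P,0),\operatorname{diag}(0,\nu H))$ with $P,H\succ0$ are strictly complementary solutions.

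We shall see that as $\nu\downarrow0$ equation (4.1) reduces to the linear system

$$
\begin{aligned}
&(\tau U-P_+Y)H+P(V'+YH_+)=0,\\
&\Xi'-2\tau Y^TU+Y^TP_+Y=0,\\
&\Sigma'+V'Y^T+YV'^T+YH_+Y^T=0.
\end{aligned} \tag{4.5}
$$

Its unknowns are $z_+=z+\Delta z$, $\tau\in\mathbb R$, $\Xi'\perp\mathcal H$, $\Sigma'\perp\mathcal P$ and $V'\perp U$. The matrices $P_+,H_+,Y_+$ are evaluated at $z_+$. The system is square, because the two direction spaces in (4.4) are complementary.

**LEMMA 4.2.** *There are constants $0<c_1<c_2$ such that, for all large $K$ and all $z\in\mathcal K$, system (4.5) has a unique solution, and*

$$
c_1<K\tau<c_2,\qquad c_1K<\|V'/\tau+Y_+H_+\|<c_2K.
$$

*Moreover, $z_+\to R_f(z)$ uniformly on $\mathcal K$ as $K\to\infty$.*

*Proof.* Using $JY(\Delta z)=-P^{-1}(P_+-P)Y$, we rewrite (4.5) as

$$
\begin{aligned}
V'&=-\tau YH-J(YH)(\Delta z),\\
\Xi'&=(2\tau-1)\,U^TY+J(U^TY)(\Delta z),\\
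\Sigma'&=(2\tau-1)\,YHY^T+J(YHY^T)(\Delta z).
\end{aligned}
$$

The partial derivatives of $f_K$ are

$$
\partial_{\lambda_i}f_K=(\partial_{\lambda_i}H)\bullet(U^TY),\qquad \partial_{x_i}f_K=-(\partial_{x_i}P)\bullet(YHY^T).
$$

The three orthogonality conditions are therefore equivalent to

$$
\tau f_K+Jf_K(\Delta z)=0,\qquad \nabla^2f_K\,\Delta z=(1-2\tau)\nabla f_K.
$$

By (4.3), in the unknowns $(\hat\tau,\Delta z)$ with $\hat\tau:=K\tau$, this system converges uniformly to

$$
\hat\tau\,\bar h+Jf(\Delta z)=0,\qquad\nabla^2f\,\Delta z=\nabla f.
$$

By Definition 2.1, the limiting system is nonsingular and has $\hat\tau>0$. This proves the assertions about $z_+$ and $\tau$.

Finally,

$$
V'/\tau+Y_+H_+=-\tau^{-1}J(YH)(\Delta z)+O(1).
$$

By (4.2), $J(YH)(\Delta z)$ converges uniformly to a continuous matrix function of $z$. The numbers $h_j(\lambda_+)-h_j(\lambda)$, with $\lambda_+$ given by $R_f$, are among its entries. They are not all zero, since $\lambda_+\ne\lambda$ and $H$ is injective. Compactness gives the remaining bounds. $\square$

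Fix $K$ so large that Lemma 4.2 holds, that $K>c_2$, and that the map $z\mapsto z_+$ defined by (4.5) sends $\mathcal K_i$ into $\operatorname{int}\mathcal K_{i+1}$ and satisfies (3.1). Choose $B$ larger than all values of $\|\Xi'\|/\tau^2$ and $\|\Sigma'\|/\tau^2$ on $\mathcal K$.

Let $\mathcal D$ be the set of affinely feasible pairs

$$
X=\begin{bmatrix}P(x)&tU\\tU^T&t^2\Xi\end{bmatrix},\qquad S=\nu\begin{bmatrix}t^2\Sigma&tV\\tV^T&H(\lambda)\end{bmatrix} \tag{4.6}
$$

for which

$$
z\in\mathcal K,\qquad 0<t\le\nu^2,\qquad \|\Xi\|,\|\Sigma\|\le B,\qquad c_1K\le\|V+YH\|\le c_2K.
$$

Its interior is taken relative to the space of affinely feasible pairs. We call $r:=2c_2K\nu t$ the *size* of the pair, and we put

$$
c_0:=c_1/(2c_2),\qquad\tau_1:=c_1/K,\qquad\tau_2:=c_2/K<1.
$$

**LEMMA 4.3.** *Let $D>0$. For all sufficiently small $\nu$, the following statements hold for every $(X,S)\in\mathcal D$ and all $\varepsilon,\varepsilon_+\in[0,Dr]$.*

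(a) *$c_0r\le\|G(\varepsilon,X,y,S)\|\le r$.*

(b) *Equation (4.1) has a unique affinely feasible solution $(X_+,S_+)$. It lies in $\operatorname{int}\mathcal D$, and $\tau_1r\le r_+\le\tau_2r$.*

(c) *If $z\in\mathcal K_i$, then $z_+\in\mathcal K_{i+1}$, and the inequality in (3.1) holds for this step.*

*Proof.* The constants in the estimates below may depend on $K$, $B$ and $D$, but not on $\nu$ or on the pair. Note that $\varepsilon,\varepsilon_+=O(\nu t)$.

We first block-diagonalize $W=X-S$. The column space of $[\,I\ \ t\bar Y\,]^T$ is invariant under $W$ if and only if

$$
U-\nu V+\bar YW_{22}=W_{11}\bar Y+t^2\,\bar Y(U-\nu V)^T\bar Y.
$$

At $\nu=t=0$ this equation is $U=P\bar Y$. The implicit function theorem and compactness give a solution $\bar Y=Y+O(\nu)$. The matrix

$$
Q:=\begin{bmatrix}I&-t\bar Y\\t\bar Y^T&I\end{bmatrix}\operatorname{diag}\big((I+t^2\bar Y\bar Y^T)^{-1/2},\,(I+t^2\bar Y^T\bar Y)^{-1/2}\big)
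$$

is orthogonal, and

$$
Q^TWQ=\operatorname{diag}\big(P+O(t^2),\,-\nu H+O(t^2)\big).
$$

For small $\nu$, the first block is positive definite and the second is negative definite. In particular, $W$ is nonsingular. Since $0\le\sqrt{a^2+\varepsilon^2}-a\le\varepsilon^2/(2a)$ for $a>0$, we obtain

$$
Q^T\widehat XQ=\operatorname{diag}\big(P+O(\nu),\,O(\nu t^2)\big),\qquad Q^T\widehat SQ=\operatorname{diag}\big(O(\nu^2t^2),\,\nu(H+O(\nu))\big). \tag{4.7}
$$

(a) The first two components of $G$ vanish, and the third equals both $X-\widehat X$ and $S-\widehat S$. Transform it by $Q$. From $S-\widehat S$, its $(1,1)$ block is $O(\nu t^2)$ and its $(1,2)$ block is $\nu t(V+YH+O(\nu))$. From $X-\widehat X$, its $(2,2)$ block is $O(t^2)=O(\nu^2t)$. Thus

$$
\|G\|=\sqrt2\,\nu t\,\big(\|V+YH\|+O(\nu)\big),
$$

which proves (a).

(b) and (c) Every affinely feasible pair can be written uniquely as

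$$
X_+=\begin{bmatrix}P_+&\tau tU\\\tau tU^T&t^2\Xi'\end{bmatrix},\qquad S_+=\nu\begin{bmatrix}t^2\Sigma'&tV'\\tV'^T&H_+\end{bmatrix},
$$

with the unknowns of (4.5). In the next display, $O(\cdot)$ denotes an affine function of these unknowns whose coefficients have the stated order. The blocks of $\widetilde X:=Q^TX_+Q$ and $\widetilde S:=Q^TS_+Q$ are

$$
\begin{aligned}
\widetilde X_{11}&=O(1), &\widetilde S_{11}&=\nu t^2\big(\Sigma'+V'Y^T+YV'^T+YH_+Y^T+O(\nu)\big),\\
\widetilde X_{12}&=t\big(\tau U-P_+Y+O(\nu)\big), &\widetilde S_{12}&=\nu t\big(V'+YH_++O(\nu)\big),\\
\widetilde X_{22}&=t^2\big(\Xi'-2\tau Y^TU+Y^TP_+Y+O(\nu)\big), &\widetilde S_{22}&=O(\nu).
\end{aligned}
$$

Substitute these expressions and (4.7) into (4.1), whose right-hand side is $O(\nu^2t^2)$. Divide the $(1,2)$ block by $\nu t$. Divide the $(2,2)$ and $(1,1)$ blocks by $\nu t^2$, and apply $L_H^{-1}$ and $L_P^{-1}$ to them, respectively. The result is system (4.5) with all coefficients perturbed by $O(\nu)$.

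By Lemma 4.2 and compactness, the perturbed system has a unique solution, within $O(\nu)$ of the solution of (4.5). In the representation (4.6), the new pair has the parameters

$$
z_+,\qquad t_+=\tau t,\qquad \Xi'/\tau^2,\qquad\Sigma'/\tau^2,\qquad V'/\tau.
$$

All the required inequalities and inclusions hold strictly for the solution of (4.5), with margins independent of $\nu$ after $t_+$ is divided by $t$. They therefore hold for small $\nu$. $\square$

## 5. Behavior of the iterates.

It remains to control the line search and the smoothing parameter. We can now state the main result.

**THEOREM 5.1.** *Let the parameters of Algorithm 4.1, a continuous map $F:\mathbb R^d\to\mathcal Q$ and a number $\omega>0$ be given. There exist an SDP with rational data, linearly independent $A_i$ and strictly feasible primal and dual problems, an affine map $\pi$, a constant $\rho>0$, and a nonempty open set $\mathcal U$ of triples $(X^0,y^0,S^0)$, such that the following statements hold for every starting point in $\mathcal U$.*

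(a) *The sequence $\{Z^k\}$ is infinite and bounded, and every step is a unit step.*

(b) *Every accumulation point is a strictly complementary solution, in a neighborhood of which $\operatorname{dist}(Z,E^{-1}(0))=O(\|E(Z)\|)$.*

(c) *Neither $\{X^k\}$ nor $\{S^k\}$ converges.*

(d) *$\rho\|E(Z^k)\|\le\|E(Z^{k+1})\|\le\sqrt c\,\|E(Z^k)\|$ for all $k\ge1$.*

(e) *$\|\pi(X^{k+1})-F(\pi(X^k))\|_\infty<\omega$ for all $k\ge0$.*

*Moreover, there is a continuous map from $\mathcal Q$ to $\mathcal U$ that assigns to each $w$ a starting point with $\pi(X^0)=w$.*

*Proof.* We use the SDP of §4 and choose three constants, in the order $K,\nu,\Lambda$.

Take $K$ as in §4, and so large that

$$
c^2+(\tau_2/c_0)^2<c,\qquad \|YH\|\le(c_2-c_1)K/2\ \text{ on }\mathcal K. \tag{5.1}
$$

Choose an integer $l_0\ge0$ with $2c^{l_0}\le\tau_1^2/4$, and put $D:=(2/\tau_1)^{l_0+1}$. Fix $\nu$ so that Lemma 4.3 holds with $D+1$ in place of $D$.

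Finally, multiply $b$ and $C$ by a rational $\Lambda$ satisfying

$$
\tau_1\cdot2c_2K\Lambda\nu^3>\max\{1,\bar\varepsilon\}. \tag{5.2}
$$

By homogeneity, Lemma 4.3 holds for the scaled problem on $\Lambda\mathcal D$, with the size redefined as $r:=2c_2K\Lambda\nu t$. The variable $x$ is an affine function of an affinely feasible $X$. Let $\pi$ be an affine extension of $X\mapsto\pi_0(x)$ to all symmetric matrices.

*Claim.* Suppose that $Z^i$ satisfies the linear equations, $(X^i,S^i)\in\Lambda\mathcal D$ and $r_i\ge\max\{1,\varepsilon^i\}$. Then for every $k\ge i$ we have $(X^k,S^k)\in\Lambda\mathcal D$ and $\varepsilon^k\le Dr_k$, the step from $Z^k$ is a unit step, and $\phi(Z^{k+1})<c\,\phi(Z^k)$.

We argue by induction. Suppose that the assertions hold for the points up to $Z^k$ and for the steps between them. Give the Newton point of $Z^k$ the index $k+1$, and write $\varrho_j:=\varepsilon^j/r_j$. By Lemma 4.3(a),

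$$
\varepsilon^{k+1}=c\min\{1,\phi(Z^k)\}\le\min\{1,\varepsilon^k\}\,\varepsilon^k+r_k\le(D+1)r_k.
$$

By Lemma 4.3(b), the new pair lies in $\Lambda\mathcal D$ and

$$
\varrho_{k+1}\le\big(\min\{1,\varepsilon^k\}\,\varrho_k+1\big)/\tau_1. \tag{5.3}
$$

We show that $\varrho_{k+1}\le D$. This is clear if $r_{k+1}\ge1$, because $\varepsilon^{k+1}<1$. Otherwise let $k_0>i$ be the first index with $r_{k_0}<1$. Then $\varrho_{k_0-1}\le1$, and (5.3) gives $\varrho_{k_0+j}\le(2/\tau_1)^{j+1}$. This settles the case $k+1\le k_0+l_0$.

If $k\ge k_0+l_0$, then

$$
(\varepsilon^k)^2\le\phi(Z^k)\le c^{l_0}\phi(Z^{k_0})\le2c^{l_0}\le\tau_1^2/4,
$$

and (5.3) gives $\varrho_{k+1}\le D/2+1/\tau_1\le D$.

Lemma 4.3(a) therefore applies at the Newton point, and $\|G(Z^{k+1})\|\le(\tau_2/c_0)\|G(Z^k)\|$. Since $\min\{1,\phi\}^2\le\phi$, it follows from (5.1) that

$$
\phi(Z^{k+1})\le\big[c^2+(\tau_2/c_0)^2\big]\phi(Z^k)<c\,\phi(Z^k).
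$$

As $\sigma<1/2$, we have $c<1-2\sigma(1-c)$. The unit step is accepted, and the claim is proved.

Let $\mathcal U$ be the set of all starting points whose first Newton point $Z^1$ satisfies

$$
(X^1,S^1)\in\operatorname{int}\Lambda\mathcal D,\quad r_1>1,\quad\phi(Z^1)<c\,\phi(Z^0),\quad\|\pi(X^1)-F(\pi(X^0))\|_\infty<\omega.
$$

Since $\bar\varepsilon>0$, the Newton point depends continuously on the starting point, and it is always affinely feasible. Hence $\mathcal U$ is open in the space of all triples.

For $w\in\mathcal Q$, take $\Lambda$ times the pair (4.6) with $z=(x(w),\lambda(w))$, $t=\nu^2$, $\Xi=0$, $\Sigma=0$, and a fixed $V\perp U$ of norm $(c_1+c_2)K/2$. By (5.1) this pair lies in $\Lambda\mathcal D$. By (5.2), Lemma 4.3 and the claim with $i=0$, the corresponding triple lies in $\mathcal U$. This proves the last assertion of the theorem.

Now start anywhere in $\mathcal U$. The first step is a unit step, and the claim applies with $i=1$. The set $\Lambda\mathcal D$ is bounded and $\|G(Z^k)\|\ge c_0r_k>0$, so (a) follows.

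Lemma 4.3(c) gives (e). It also shows that $z^k$ visits $\mathcal K_0,\mathcal K_1,\mathcal K_2$ cyclically. Since $P$ and $H$ are injective, Definition 2.1(i) gives (c).

The upper bound in (d) is part of the claim. The lower bound follows from

$$
\|E(Z^{k+1})\|\ge c_0\tau_1r_k,\qquad\|E(Z^k)\|\le(D+1)r_k.
$$

It remains to prove (b). Since $r_k\to0$, every accumulation point $Z^*$ has

$$
\varepsilon^*=0,\qquad X^*=\Lambda\operatorname{diag}(P,0),\qquad S^*=\Lambda\nu\operatorname{diag}(0,H),\qquad z\in\mathcal K.
$$

It is a strictly complementary solution, so $E$ is continuously differentiable near $Z^*$. Varying $z$ gives an affine space $\mathcal M$ on which $E$ vanishes near $Z^*$.

An element of the kernel of $JE(Z^*)$ has $\Delta\varepsilon=0$, lies in the direction spaces of (4.4), and satisfies $L_{S^*}(\Delta X)+L_{X^*}(\Delta S)=0$. Thus

$$
\Delta S_{11}=0,\qquad\Delta X_{22}=0,\qquad\Delta S_{12}=-\nu P^{-1}\Delta X_{12}H.
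$$

Since $\Delta X_{12}\perp\Delta S_{12}$ and $P,H\succ0$, both off-diagonal blocks vanish. The kernel is therefore exactly the direction space of $\mathcal M$.

If $Z$ is near $Z^*$ and $Z'$ is its orthogonal projection on $\mathcal M$, then

$$
E(Z)=JE(Z^*)(Z-Z')+o(\|Z-Z'\|).
$$

Hence $\|Z-Z'\|=O(\|E(Z)\|)$, and the proof is complete. $\square$

Particular choices of $F$ give prescribed accumulation sets and chaos.

**COROLLARY 5.2.** *Fix the parameters of Algorithm 4.1.*

(a) *Let $\mathcal W\subset\mathcal Q$ be nonempty and compact, and let $\omega>0$. There are an SDP, an affine map $\pi$ and a nonempty open set of starting points for which (a)–(d) of Theorem 5.1 hold and the set of accumulation points of $\{\pi(X^k)\}$ is within Hausdorff distance $\omega$ of $\mathcal W$ in the maximum norm.*

(b) *Let $\mathcal I_0:=[-\frac34,-\frac14]$ and $\mathcal I_1:=[\frac14,\frac34]$. There are an SDP and a real-valued affine map $\pi$ such that every binary sequence $\{i_k\}$ is realized: for some starting point, (a)–(d) of Theorem 5.1 hold and $\pi(X^k)\in\mathcal I_{i_k}$ for all $k\ge0$.*

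*Proof.* (a) Choose a finite $\omega/2$-dense subset of $\mathcal W$ and order it cyclically. Choose $0<\omega'\le\omega/2$ so that the closed balls of radius $\omega'$ about these points are disjoint. By Tietze's theorem, there is a continuous $F:\mathbb R^d\to\mathcal Q$ that sends each ball to the center of the next one.

Apply Theorem 5.1 with tolerance $\omega'$, and keep the starting points for which $\pi(X^0)$ lies in the interior of the first ball. The sequence $\{\pi(X^k)\}$ then visits the balls cyclically.

(b) Apply Theorem 5.1 with $d=1$, $\omega=1/4$ and

$$
F(w):=\max\{-1,\min\{1,4|w|-2\}\}.
$$

Along the continuous family of starting points, $g_k(w):=\pi(X^k)$ is continuous on $[-1,1]$, and $g_0(w)=w$.

Suppose that the image of a compact interval under $g_k$ contains $[-\frac34,\frac34]$. Then some compact subinterval is mapped onto $\mathcal I_{i_k}$. The map $F$ sends the two endpoints of $\mathcal I_{i_k}$ to $-1$ and $1$ in some order. By (e), the image of the subinterval under $g_{k+1}$ again contains $[-\frac34,\frac34]$. Any point common to the resulting nested intervals gives the required starting point. $\square$

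The phenomenon is not removed by reducing the smoothing parameter in a different way, as long as it is bounded by a multiple of the residual. Write $\Psi^k:=G(0,X^k,y^k,S^k)$.

**COROLLARY 5.3.** *Let $F$ and $\omega$ be as in Theorem 5.1, and let $D>0$. There are an SDP of the same kind, an affine map $\pi$ and a nonempty, relatively open set of affinely feasible starting pairs with the following property. Let the iterates be generated by unit steps (4.1), with any parameters satisfying*

$$
0\le\varepsilon^0\le D\|\Psi^0\|,\qquad0\le\varepsilon^{k+1}\le D\|\Psi^k\|.
$$

*Then the iterates are well defined and bounded, statements (b), (c) and (e) of Theorem 5.1 hold, and $\|\Psi^k\|\to0$ with $\inf_k\|\Psi^{k+1}\|/\|\Psi^k\|>0$.*

*Proof.* Take $\Lambda=1$, apply Lemma 4.3 with $D/\tau_1$ in place of $D$, and start in $\operatorname{int}\mathcal D$. Part (a) of that lemma, with $\varepsilon=0$, gives $c_0r_k\le\|\Psi^k\|\le r_k$. Hence $\varepsilon^{k+1}\le Dr_k\le(D/\tau_1)r_{k+1}$, and the lemma applies at every step. The conclusions follow as in Theorem 5.1. $\square$

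The choice $\varepsilon^k\equiv0$ is the nonsmooth Newton method [9] for the equation $G(0,X,y,S)=0$.

## 6. Conclusions.

The statement about accumulation points in [11, Theorem 5.2] cannot be strengthened to convergence of the iterates. In [11, Theorem 5.4], nondegeneracy cannot be replaced by strict feasibility and a local error bound, even if every accumulation point is strictly complementary. Both conclusions of that theorem then fail on an open set of starting points, and an affine image of the iterates can follow any continuous self-map of a cube with arbitrarily small error per step.

In our examples the matrices $A_i$ depend only on $F$ and $\omega$, while $b$ and $C$ also depend on the parameters of the method. The primal and dual solutions have very different magnitudes, and we give no estimate of the size of $\mathcal U$. The results do not cover methods that regularize the Newton equation, such as that of [3]. We do not know whether similar behavior occurs on well-scaled problems, or when only one of the two optimal sets has positive dimension.
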